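\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informaltheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\DW}{\mathrm{DW}}
\newcommand{\FT}{\mathrm{FT}}
\newcommand{\full}{\mathrm{full+FT}}
\newcommand{\rand}{\mathrm{random+FT}}
\newcommand{\hSig}{\widehat{\Sigma}}
\newcommand{\hS}{\widehat{S}}

\title{Bias Correction by Dataweighting from a Single Averaging Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few trusted examples can be more useful for choosing training data than for
training. Driss et al.\ proved this in overparameterized regression with biased
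source labels: selecting a source subset by its target loss has vanishing risk,
while fine-tuning on the same target examples does not. We give a simpler proof.
One application of convexity shows that the errors of all large subsets are
uniformly integrable together, and the theorem then follows from the law of large
numbers. The proof uses no concentration inequality and no moment of a condition
number. It keeps every conclusion and constant, and lowers the required number of
target examples from four to two. The same approach proves the companion
covariate-shift theorem with one target example.
\end{abstract}

\section{Introduction}

Large training sets often carry systematic label errors, and the trusted data
available to repair them is usually scarce. One remedy is to fine-tune on the
trusted data. Another, \emph{dataweighting}, uses it only to decide how much each
training example should count.

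Driss et al.~\cite{source} separate these remedies in a Gaussian regression model.
Their leading theoretical result is the \emph{bias-correction theorem} (Informal
Theorem~4.1 and Theorem~G.1 there). Its mechanism is simple: a correctly labeled
subset exists, and the selected subset must do at least as well on the target
examples. The technical work comes from taking expectations, because a
least-squares fit can be very large on a rare, nearly singular design. The original
proof, which is the only one we know of, controls rare events with four separate
estimates. This raises a question:
\begin{center}
\emph{Can \underline{one} elementary bound control \underline{every} subset the
learner might select?}
\end{center}

\paragraph{Contributions.}
We show that it can, with three consequences.
\begin{enumerate}
\item \textbf{A simpler proof of bias correction.}
A short averaging argument (Lemma~\ref{lem:avg}) replaces all four estimates. Its
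only distributional input is that $1/\chi_3^2$ has finite mean.
\item \textbf{A weaker hypothesis.}
The theorem holds with the original constant for $n'\ge2$ target examples, in place
of $n'\ge4$ (Theorem~\ref{thm:bias}).
\item \textbf{Covariate shift from one target example.}
The covariate-shift theorem of \cite{source} holds for $n'\ge1$, in place of
$n'\ge4$ (Theorem~\ref{thm:shift}).
\end{enumerate}

The model, the reduction to ridge regression, and the comparison with a correctly
labeled subset come from \cite{source}. We prove everything we use from that paper.
Section~\ref{sec:intuition} explains the argument and Section~\ref{sec:related}
discusses its antecedents. Appendix~\ref{app:main} is the complete proof of bias
correction, and Appendix~\ref{app:more} covers the other two theorems of
\cite{source}.

\section{Intuition for the averaging argument}
\label{sec:intuition}

\paragraph{Setting.}
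Inputs have two signal features and many weak nuisance features. There are $n$
source examples, about half of them mislabeled by $\pm\delta$, and $n'$ correctly
labeled target examples. Dataweighting fits the minimum-norm interpolator to every
source subset of size $k=\lfloor\alpha n\rfloor$ and keeps the fit with the least
target loss. The two baselines fit the whole source set or a random $k$-subset, and
then fine-tune on the target examples.

\begin{informaltheorem}
\label{inf:bias}
Let $n'\ge2$, $0<\alpha<1/2$ and $\delta>0$, and give the nuisance features total
variance one. If the dimension $d(n)>n+n'$ grows fast enough, the expected risk of
dataweighting tends to zero as $n\to\infty$. The expected risks of the baselines
tend to a common limit of at least $\delta^2/[2\pi(1+n')^2]$.
\end{informaltheorem}

\paragraph{Controlling all subsets.}
As the dimension grows, each fit becomes a ridge fit in the signal plane. Its
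squared error is at most a constant times $\|\hSig_S^{-1}\|$, where $\hSig_S$ is the
$2\times2$ sample covariance of the subset $S$. Now $\hSig_S$ is the average of
$\hSig_I$ over the four-element sets $I\subseteq S$, and $A\mapsto\|A^{-1}\|$ is
convex. Moreover, a $k$-subset contains a fraction about $\alpha^4$ of \emph{all}
four-element sets. Hence
\[
  \max_{|S|\ge k}\|\hSig_S^{-1}\|
  \le\bigl(\alpha^{-4}+o(1)\bigr)\binom n4^{-1}\sum_{|I|=4}\|\hSig_I^{-1}\|.
\]
A maximum over exponentially many subsets has become an average of identically
distributed integrable variables, and such averages are uniformly integrable.

\paragraph{Comparing the two proofs.}
After this step only limits in probability are needed, so an event of vanishing
probability can be ignored without estimating its rate. The target signal matrix
only needs to be injective, which is why two examples suffice.
Table~\ref{tab:compare} lists the changes. We bypass, and do not recover, the
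finite-$n$ selection inequality that \cite{source} proves as an intermediate step.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Step & Driss et al. & This paper\\
\midrule
Dimension limit in mean
 & Inverse-Wishart moment bounds, after setting one feature aside
 & Lemma~\ref{lem:avg}\\[2pt]
Baselines in mean square
 & Covariance concentration, with good and bad designs treated separately
 & Lemma~\ref{lem:avg}\\[2pt]
Too few correct labels
 & A fallback subset and Hoeffding's inequality
 & The event has probability $o(1)$\\[2pt]
Target loss to risk
 & The Wishart moment $\E[\operatorname{tr}W\operatorname{tr}W^{-1}]$, for $n'\ge4$
 & The target signal matrix has rank two\\
\bottomrule
\end{tabularx}
\caption{\emph{One lemma replaces four estimates.} Both proofs also use the ridge
limit, and both obtain the explicit constant from Jensen's inequality.}
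\label{tab:compare}
\end{table}

\section{Related work}
\label{sec:related}

\paragraph{Dataweighting and selection.}
The closest work is \cite{source}, to which the three theorems below are due, apart
from the weaker conditions on $n'$. As there, the results concern an exact search
over subsets, and make no claim about algorithms that approximate it. Other recent
work on selection for least squares \cite{zhang,borodow} studies a different
quantity, the worst-case loss of a selected fit relative to the full-data optimum.

\paragraph{Implicit ridge regularization.}
Kobak, Lomond and Sanchez~\cite{kobak} showed that appending many weak random
features turns minimum-norm interpolation into ridge regression. The limiting
formulas in Lemma~\ref{lem:ridge} are this fact, in the form used by \cite{source}.

\paragraph{Inverse sample covariances.}
Splitting a sample into short blocks and applying convexity is a known way to bound
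negative moments of its smallest eigenvalue; see Chan and Ing~\cite{chaning}.
Applying Jensen's inequality to averages over subsamples goes back at least to
Hoeffding~\cite{hoeffding}. Lemma~\ref{lem:avg} combines these devices. It uses all
small blocks in place of one partition, so that the bound is uniform over subsets.

\paragraph{Robustness to erasures.}
Fickus and Mixon~\cite{fickus} and Wang~\cite{wang} show that, with high
probability, all large subsets of a Gaussian frame are well conditioned. They use
singular-value tail bounds and a union bound, and allow the dimension to grow. We
need only uniform integrability in a fixed dimension, for which averaging suffices.

\appendix
\section{Formal statement and proof of bias correction}
\label{app:main}

\subsection{Model and learning procedures}

We use the model of \cite{source}. An input is
$x=(g,\sqrt{\lambda/D}\,h)\in\mathbb{R}^{2+D}$, where $\lambda>0$ and
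$h\sim\mathcal N(0,I_D)$ is independent of $g$. The signal $g$ has law
$\mathcal N(0,I_2)$ in the source and $\mathcal N(0,T)$ in the target. We draw $n$
source and $n'$ target inputs independently, with $D+2>n+n'$. They form the rows of
$X=[G,\sqrt{\lambda/D}\,H]$ and of $Z$, and $V$ denotes the first two columns of
$Z$. With $\beta^*=(\theta^*,0)$, the source and target labels are
\[
  y=X\beta^*+r,\qquad t=Z\beta^*,\qquad
  r_i=\delta\,\operatorname{sign}(g_{i2})\,\mathbf 1\{h_{i1}>0\}.
\]
A set $S\subseteq[n]=\{1,\dots,n\}$ is \emph{clean} if $h_{i1}\le0$ for all
$i\in S$. In all three theorems $\|\theta^*\|=1$ and $0\prec T\preceq I_2$, so we
assume this throughout. Matrix norms are operator norms, and $\|u\|_T^2=u^\top Tu$.

\paragraph{Procedures.}
The minimum-norm fit on $S$, and the result of fine-tuning it to convergence by
squared-loss gradient flow, are
\begin{equation}
\label{eq:fits}
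  \beta_S=X_S^\top(X_SX_S^\top)^{-1}y_S,\qquad
  \beta_S^{\FT}=\beta_S-Z^\top(ZZ^\top)^{-1}(Z\beta_S-t).
\end{equation}
Dataweighting ($\DW$) outputs the $\beta_S$ with $|S|=k$ that minimizes
$\|Z\beta_S-t\|$, with ties broken uniformly. The baseline $\full$ outputs
$\beta_{[n]}^{\FT}$. The baseline $\rand$ outputs $\beta_S^{\FT}$ for a uniformly
random $k$-subset. Since the examples are i.i.d., we may take that subset to be
$[k]$.

\paragraph{Risks.}
For $\beta=(\theta,v)\in\mathbb R^2\times\mathbb R^D$ and a procedure $A$ with
output $\beta_A$, set
\[
  R_D(\beta)=\|\theta-\theta^*\|_T^2+\frac{\lambda}{D}\|v\|^2,\qquad
  \cR_A(n)=\limsup_{D\to\infty}\E R_D(\beta_A).
\]
We take all Gaussian variables from one infinite array, so that increasing $n$ or
$D$ adds rows or columns. In particular, $G$, $V$ and $r$ do not depend on $D$.

\subsection{Controlling all large subsets}

Nonnegative variables $M_N$ are \emph{uniformly integrable} if
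$\sup_N\E(M_N-s)_+\to0$ as $s\to\infty$. We use Vitali's convergence theorem
\cite[Chapter~13]{williams} in the following form: if $Y_N\to Y$ in probability and
$|Y_N|\le C(1+M_N)$ for a constant $C$ and uniformly integrable $M_N$, then
$\E Y_N\to\E Y$.

\begin{lemma}[Averaging]
\label{lem:avg}
Fix $p\ge1$ and $0<\alpha\le1$. Let $z_1,z_2,\dots$ be independent
$\mathcal N(0,I_p)$ vectors, and put $\hSig_S=|S|^{-1}\sum_{i\in S}z_iz_i^\top$.
Then the variables
\[
  M_N=\max\bigl\{\|\hSig_S^{-1}\|:\ S\subseteq[N],\ |S|\ge\lfloor\alpha N\rfloor\bigr\},
  \qquad\text{for }\lfloor\alpha N\rfloor\ge p+2,
\]
are uniformly integrable.
\end{lemma}

\begin{proof}
Let $m=p+2$, and write $Y_I=\|\hSig_I^{-1}\|$ for sets $I$ of size $m$. The matrix
$m\hSig_I$ is the Gram matrix of $p$ independent standard Gaussian vectors in
$\mathbb R^{p+2}$. A diagonal entry of its inverse is the reciprocal squared
distance from one vector to the span of the other $p-1$, so it has law
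$1/\chi_3^2$ and mean $1$. Thus $Y_I\le\operatorname{tr}\hSig_I^{-1}$ is integrable.

On positive-definite matrices, $\|A^{-1}\|=1/\lambda_{\min}(A)$ is convex, because
$\lambda_{\min}$ is positive and concave. Since $\hSig_S$ is the average of
$\hSig_I$ over $I\subseteq S$, the norm $\|\hSig_S^{-1}\|$ is at most the average of
those $Y_I$. Extending the sum to all $I\subseteq[N]$ gives
\[
  M_N\le\frac{\binom Nm}{\binom{\lfloor\alpha N\rfloor}{m}}\,\overline Y_N,
  \qquad
  \overline Y_N=\binom Nm^{-1}\sum_{I\subseteq[N],\,|I|=m}Y_I.
\]
The ratio tends to $\alpha^{-m}$, so it is bounded. By convexity again,
$\sup_N\E(\overline Y_N-s)_+\le\E(Y_{[m]}-s)_+$, which tends to $0$ as $s\to\infty$.
\end{proof}

\subsection{Reducing to ridge regression}

Define the ridge error of a subset and the fine-tuning map by
\begin{equation}
\label{eq:ridge}
  u_S=(G_S^\top G_S+\lambda I_2)^{-1}(G_S^\top r_S-\lambda\theta^*),\qquad
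  F=\lambda(V^\top V+\lambda I_2)^{-1}.
\end{equation}
Among the $k$-subsets of $[n]$ that minimize $\|Vu_S\|$, let $\hS$ be one with the
largest $\|u_S\|_T$.

\begin{lemma}[Ridge limit]
\label{lem:ridge}
For fixed $1\le k\le n$, the expected risks of both baselines converge as
$D\to\infty$, and
\begin{gather*}
  \cR_{\full}(n)=\E\|Fu_{[n]}\|_T^2,\qquad
  \cR_{\rand}(n)=\E\|Fu_{[k]}\|_T^2,\\
  \E\min_{|S|=k}\|u_S\|_T^2\le\cR_{\DW}(n)\le\E\|u_{\hS}\|_T^2.
\end{gather*}
\end{lemma}

\begin{proof}
The error $\beta_S-\beta^*$ is the sum of two orthogonal vectors: the projection of
$-\beta^*$ onto $\ker X_S$, and $X_S^\top(X_SX_S^\top)^{-1}r_S$. Fine-tuning
projects this error onto $\ker Z$. Also, $X_SX_S^\top$ is a principal submatrix of
$XX^\top\succeq\lambda HH^\top/D$. So for $D\ge\lambda$, every fit $\beta$ in
\eqref{eq:fits} satisfies
\begin{equation}
\label{eq:envelopeD}
  R_D(\beta)\le\|\beta-\beta^*\|^2
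  \le1+\frac{n\delta^2}{\lambda}\bigl\|(HH^\top/D)^{-1}\bigr\|.
\end{equation}
Lemma~\ref{lem:avg}, applied to the columns of $H$ with $p=n$ and $\alpha=1$, shows
that the right side is uniformly integrable for large $D$.

By the strong law, almost surely as $D\to\infty$,
\[
  HH^\top/D\to I_n,\qquad ZZ^\top\to VV^\top+\lambda I_{n'},\qquad ZX^\top\to VG^\top.
\]
Hence \eqref{eq:envelopeD} stays bounded, and the nuisance term $\lambda\|v\|^2/D$
of each risk vanishes. Substitute these limits into \eqref{eq:fits} and use
$A^\top(AA^\top+\lambda I)^{-1}=(A^\top A+\lambda I)^{-1}A^\top$. The signal part of
$\beta_S$ tends to $G_S^\top(G_SG_S^\top+\lambda I)^{-1}y_S=\theta^*+u_S$. The
residual $Z\beta_S-t$ tends to $Vu_S$. The signal error of $\beta_S^{\FT}$ tends to
$u_S-V^\top(VV^\top+\lambda I)^{-1}Vu_S=Fu_S$. Therefore
\[
  R_D(\beta_S)\to\|u_S\|_T^2,\qquad R_D(\beta_S^{\FT})\to\|Fu_S\|_T^2.
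\]
There are finitely many subsets, so for all large $D$ the selected one minimizes
$\|Vu_S\|$. Thus $(R_D(\beta_{\DW})-\|u_{\hS}\|_T^2)_+\to0$. Vitali's theorem,
applied to this positive part, to $\min_{|S|=k}R_D(\beta_S)$, and to the two
baseline risks, gives the four claims.
\end{proof}

\subsection{Correcting label bias}

Take $T=I_2$ and $\theta^*=e_1$. For $n'\ge4$, the following is Theorem~G.1 of
\cite{source}.

\begin{theorem}[Bias correction]
\label{thm:bias}
Let $0<\alpha<1/2$, $n'\ge2$ and $\lambda,\delta>0$ be fixed, and let
$k=\lfloor\alpha n\rfloor$. Then $\cR_{\DW}(n)\to0$ as $n\to\infty$, and
\[
  \lim_{n\to\infty}\cR_{\full}(n)=\lim_{n\to\infty}\cR_{\rand}(n)
  \ge\frac{\delta^2}{2\pi}\Bigl(\frac{\lambda}{\lambda+n'}\Bigr)^2.
\]
\end{theorem}

\begin{proof}
Let $M_n$ be the variable of Lemma~\ref{lem:avg} for the rows of $G$. By
\eqref{eq:ridge}, the vector $(G_Su_S,\sqrt\lambda\,u_S)$ is the orthogonal
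projection of $(r_S,-\sqrt\lambda\,\theta^*)$ onto the plane
$\{(G_Su,\sqrt\lambda\,u):u\in\mathbb R^2\}$. So
$\|G_Su_S\|^2\le\|r_S\|^2+\lambda$, and
\begin{equation}
\label{eq:envelopen}
  \|u_S\|^2\le\frac{\|r_S\|^2+\lambda}{|S|}\,M_n\le(\delta^2+\lambda)M_n
  \qquad\text{whenever }|S|\ge k.
\end{equation}
Since $\|F\|\le1$, Lemma~\ref{lem:ridge} and Vitali's theorem leave only the task of
finding the limits in probability of $u_{\hS}$, $u_{[n]}$ and $u_{[k]}$. Note that
$V$ and $F$ do not depend on $n$.

\emph{Dataweighting.} Each example is clean with probability $1/2>\alpha$. By the
law of large numbers, a clean $k$-subset $S_0$ exists with probability tending to
one. On that event $r_{S_0}=0$, so \eqref{eq:envelopen} gives
\[
  \|Vu_{\hS}\|^2\le\|Vu_{S_0}\|^2\le\|V\|^2\,\lambda M_n/k.
\]
The right side tends to $0$ in probability, since $\E M_n$ is bounded. As $n'\ge2$,
the matrix $V$ is almost surely injective. Hence $u_{\hS}\to0$ in probability, and
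$\cR_{\DW}(n)\to0$.

\emph{Baselines.} Divide both factors in the formula for $u_S$ by $|S|$. The law of
large numbers shows that $u_{[n]}$ and $u_{[k]}$ both tend to
$\E[r_ig_i]=\delta e_2/\sqrt{2\pi}$. Both risks therefore tend to
$\frac{\delta^2}{2\pi}\E\|Fe_2\|^2$. By Cauchy--Schwarz,
\[
  \|Fe_2\|\ge e_2^\top Fe_2\ge\frac1{e_2^\top F^{-1}e_2}
  =\frac{\lambda}{\lambda+\|Ve_2\|^2}.
\]
Square this and apply Jensen's inequality, using $\E\|Ve_2\|^2=n'$.
\end{proof}

\paragraph{Recovering the informal theorem.}
Take $\lambda=1$. For each $n$ and all sufficiently large $D$, the expected risk of
dataweighting is at most $\cR_{\DW}(n)+1/n$. By Lemma~\ref{lem:ridge}, the expected
risk of each baseline $A$ is also within $1/n$ of $\cR_A(n)$. Any such choice of
$d(n)=D+2$ gives Informal Theorem~\ref{inf:bias}. Since the label errors are at most
$\delta$, it also gives Informal Theorem~4.1 of \cite{source}.

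\section{The two companion results}
\label{app:more}

Nothing in this appendix is needed for bias correction.

\subsection{Filtering large corruptions}

This is Theorem~G.2 of \cite{source}. Its original proof is already elementary. We
recall that argument for completeness and claim no simplification.

\begin{theorem}[Filtering]
Take $T=I_2$ and $\theta^*=e_1$. Fix $\lambda>0$, $0<\alpha<1/2$, and $n,n',D$ with
$n'\ge1$, $D+2>n+n'$ and $k=\lfloor\alpha n\rfloor\ge1$. Then
\[
  \lim_{\delta\to\infty}\mathbb P\{\text{$\DW$ selects a clean subset}\}
  =\mathbb P\{\operatorname{Bin}(n,1/2)\ge k\}\ge1-e^{-2(1/2-\alpha)^2n}.
\]
Given that a clean $k$-subset exists, the conditional probability tends to one.
\end{theorem}

\begin{proof}
With the inputs fixed, $\beta_S$ is affine in $\delta$, and almost surely its slope
is zero exactly when $S$ is clean. The matrix $Z$ is independent of the slopes and
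has a density, so almost surely it annihilates no nonzero slope. The target loss is
thus constant for clean subsets and diverges for all others. For large $\delta$, the
selected subset is clean exactly when there are at least $k$ clean examples. Apply
bounded convergence and Hoeffding's bound \cite{hoeffding},
$\mathbb P\{\operatorname{Bin}(n,1/2)\le\alpha n\}\le e^{-2(1/2-\alpha)^2n}$.
\end{proof}

\subsection{Adapting to covariate shift with one target example}

Take $\delta=0$ and $\theta^*=(\rho,2)^\top/L$, where $\rho=2/\pi$ and
$L=\sqrt{\rho^2+4}$. For $n'\ge4$, the next result is Theorem~G.3 of \cite{source}.
The comparison subset and the limit computations are theirs. The change is that we
compare target losses before taking expectations, which removes the Wishart moment.

\begin{theorem}[Covariate shift]
\label{thm:shift}
Let $0<\alpha<1/2$ and $n'\ge1$ be fixed, and let $\lambda=k=\lfloor\alpha n\rfloor$.
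If $T=\operatorname{diag}(1,1/n)$, then
\[
  \lim_{n\to\infty}\cR_{\DW}(n)=0,\qquad
  \lim_{n\to\infty}\min\{\cR_{\full}(n),\cR_{\rand}(n)\}\ge\frac{\alpha^2}{25}.
\]
If instead $T=I_2$, then
\[
  \liminf_{n\to\infty}\cR_{\DW}(n)\ge\Bigl(\frac{\alpha}{1+\alpha}\Bigr)^2
  =\lim_{n\to\infty}\cR_{\full}(n).
\]
\end{theorem}

\begin{proof}
Here $u_S=-(I_2+G_S^\top G_S/k)^{-1}\theta^*$ has norm at most one for every $S$. By
Lemma~\ref{lem:ridge} and bounded convergence, almost sure limits suffice. Write
$V=UT^{1/2}$ for one standard Gaussian matrix $U$. For either choice of $T$,
\[
  F\to I_2,\qquad u_{[n]}\to-\frac{\alpha}{1+\alpha}\theta^*,\qquad
  u_{[k]}\to-\frac12\theta^*.
\]
In addition, $\min_S\|u_S\|\ge(1+\|G^\top G\|/k)^{-1}\to\alpha/(1+\alpha)$. This
proves the claims for $T=I_2$.

Now let $T=\operatorname{diag}(1,1/n)$. Since $(\theta_1^*)^2=1/(1+\pi^2)$, the
smaller baseline limit is $\alpha^2/[(1+\alpha)^2(1+\pi^2)]\ge\alpha^2/25$. Let $S_0$
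consist of the first $k$ indices in the infinite sample with $g_{i1}g_{i2}>0$. By
the strong law, $S_0\subseteq[n]$ for all large $n$, and
\[
  I_2+G_{S_0}^\top G_{S_0}/k\to\begin{pmatrix}2&\rho\\\rho&2\end{pmatrix},
  \qquad\text{so}\qquad u_{S_0}\to-e_2/L.
\]
As $V\to Ue_1e_1^\top$, we obtain $\|Vu_{\hS}\|\le\|Vu_{S_0}\|\to0$. Because
$\|u_{\hS}\|\le1$ and $Ue_1\ne0$ almost surely, this forces $e_1^\top u_{\hS}\to0$.
Hence $\|u_{\hS}\|_T^2\le(e_1^\top u_{\hS})^2+1/n\to0$.
\end{proof}

\end{document}
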